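# Minimax estimation of the index of quantile-based asymmetric densities under arbitrary bounded location and scale functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In quantile regression with quantile-based asymmetric densities, an index α governs the asymmetry of the response, while location and scale are unknown functions of $d$ covariates. We study how accurately α can be estimated when the reference density is known and the two functions are only required to take values in known compact intervals. Every observation then carries two nuisance parameters of its own. For a Student-t reference density with ν degrees of freedom the minimax rate is nevertheless $(\ln n)^{\nu}/\sqrt n$. For the Laplace density it is $1/\ln n$. For the normal density it lies between two powers of $n$, both slower than $n^{-1/2}$, and for the logistic density we give an upper bound. If location and scale are Hölder continuous with any exponent $0<s\le 1$, the rate becomes $n^{-1/2}$ in every dimension for the Student-t, normal and logistic densities, and $\max\{n^{-1/2},n^{-4s/(4s+d)}\}$ for the Laplace density. In the Student-t case we also find the pointwise minimax rate for a Hölder index function. Throughout, the design density is bounded away from zero and infinity, and the index is bounded away from 0 and 1.

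*Keywords:* Incidental parameters, Location-scale mixture, Minimax rate, Quantile regression, Two-piece distribution

## 1. Introduction

Regression quantiles describe how a whole response distribution changes with the covariates [1]. Gijbels, Karim and Verhasselt [2] estimate them within the quantile-based asymmetric (QBA) family of [3], a parametrization of the two-piece distributions (see [4]). Their model has a symmetric reference density $f$, an index $\alpha\in(0,1)$, a location function $\mu(\cdot)$ and a scale function $\phi(\cdot)$. The index is the quantile level of the conditional mode, and together with $f$ it fixes the relative spacing of all quantile curves.

The theory in [2] treats α as known. Three estimators of α are proposed there, all of which smooth over the covariate, and their analysis is left open. So is the role of $f$, which is selected among the Laplace, normal, Student-t and logistic densities.

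Behind these problems lies a basic question: can asymmetry of the errors be told apart from variation in location and scale? If large locations tend to occur with large scales, symmetric errors produce skewed responses. Smoothing removes this effect only as far as $\mu(\cdot)$ and $\phi(\cdot)$ can be estimated, and it fails if they are very irregular or depend on unrecorded covariates.

In this paper we show that α can be estimated without any smoothness, and that the attainable accuracy depends strongly on $f$. We assume that $f$ is known, that α, $\mu(\cdot)$ and $\phi(\cdot)$ take values in known compact intervals, and that the design density is bounded away from zero and infinity. The minimax absolute error for α is then of the following order.

| Reference density | $\mu,\phi$ arbitrary | $\mu,\phi$ Hölder, $0<s\le1$ |
|---|---|---|
| Student-t, $\nu>0$ | $(\ln n)^\nu/\sqrt n$ | $n^{-1/2}$ |
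| normal | between $n^{-\gamma_2}$ and $n^{-\gamma_1}$, $0<\gamma_1\le\gamma_2<\frac12$ | $n^{-1/2}$ |
| logistic | at most $\exp(-c\sqrt{\ln n})$ | $n^{-1/2}$ |
| Laplace | $1/\ln n$ | $\max\{n^{-1/2},n^{-4s/(4s+d)}\}$ |

The column for arbitrary $\mu,\phi$ is our main result. Two entries stand out:

- With Student-t errors, $2n$ unrelated nuisance parameters in $n$ observations cost only a logarithmic factor, and we determine its exact power.
- With Laplace errors, which were selected in both applications in [2], no estimator has a better rate than a ratio of the two sample extremes.

Without smoothness this is an incidental parameter problem in the sense of Neyman and Scott [5], with no replication. Kiefer and Wolfowitz [6] proved consistency in identifiable mixture formulations of such problems. Rates are known in some models with one latent parameter per observation. See Honoré [7] and Ishwaran [8] for the Weibull shape, which is identified from extreme observations, and Butucea and Matias [9] and Kotekal [10] for a noise level, where the rates are logarithmic. We know of no earlier rates for the index of a two-piece law with location and scale both free.

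With smoothness, Severini and Wong [11] treat constant parameters in regular conditionally parametric models whose nuisance functions can be estimated faster than $n^{-1/4}$. Zhao and Yang [12] give minimax rates for the function estimation problem in location-scale models. Slower nuisance estimates can be handled by higher-order orthogonality [13–15], provided that an informative orthogonal estimating function exists. We use that idea, and show that such functions exist at every order when $f$ is real analytic, although the QBA likelihood is not smooth. The exponent $4s/(4s+d)$ is familiar from variance estimation [16, 17]. Its appearance for the index, and for only one of the four densities, is new to our knowledge.

Section 2 describes the model and Section 3 the estimators. Section 4 contains the minimax results for a constant index, and Section 5 treats an index function. Section 6 discusses what remains open. All proofs are in the Supplementary Material that follows the references.

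## 2. Regression with quantile-based asymmetric densities

Let $f$ be a unimodal density, symmetric around 0, with survival function $\bar F$. The QBA density is

$$
f_\alpha(y;\mu,\phi)=\frac{2\alpha(1-\alpha)}{\phi}\begin{cases} f\big((1-\alpha)(\mu-y)/\phi\big) & \text{if } y\le\mu,\\ f\big(\alpha(y-\mu)/\phi\big) & \text{if } y>\mu.\end{cases}\tag{1}
$$

It puts mass α to the left of the mode μ.

For absolutely continuous $f$, Khinchine's representation of unimodal laws shows that (1) is the density of

$$
\mu+\frac{\phi}{\alpha(1-\alpha)}\,R\,(V-\alpha),\tag{2}
$$

where $V$ is uniform on $(0,1)$ and $R$ is independent of $V$ with density $-2rf'(r)$ on $(0,\infty)$. Indeed, $R$ times an independent uniform variable has density $2f$ on $(0,\infty)$, and it suffices to condition on the sign of $V-\alpha$. A change of index is thus a random change of location.

We observe an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ with $X_i\in[0,1]^d$. Given $X=x$, the response has density $f_\alpha(\cdot\,;\mu(x),\phi(x))$. We write $\theta(x)=(\mu(x),\phi(x))$ and assume that

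$$
\alpha\in A=[a_0,1-a_0],\qquad \theta(x)\in\Theta=[-M,M]\times[\phi_0,\phi_1].\tag{3}
$$

The constants $0<a_0<1/2$, $M>0$ and $0<\phi_0<\phi_1$ are known. The marginal law of $Y$ is the mixture $Q_{\alpha,G}$ with density $\int f_\alpha(\cdot\,;\mu,\phi)\,dG(\mu,\phi)$, where $G$ is the law of $\theta(X)$.

## 3. Estimation of the index parameter

The estimators in Sections 3.1–3.3 do not use the covariates. Whenever a formula below is undefined, the estimate of α is set to $1/2$.

### 3.1. Student-t reference density

The ratio of the right tail of $Q_{\alpha,G}$ to its left tail tends to $\{(1-\alpha)/\alpha\}^{\nu+1}$, whatever $G$ is. Moreover, the density in each tail is a power of $1/|y|$ times an analytic function of $1/y$. The limit can therefore be extrapolated from a fixed fraction of the sample by polynomial projection, as in the estimation of analytic functions [18].

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials for the weight $u^{\nu-1}$ on $(0,1)$. Put $T=4(M+\sqrt\nu\,\phi_1/a_0)$, $K=\lceil\ln n\rceil$ and

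$$
k_K(u)=\sum_{j=0}^K\pi_j(0)\pi_j(u),\qquad \psi_\pm(y)=k_K(\pm T/y)\,\mathbb I(\pm y>T).
$$

With $\widehat H_\pm=n^{-1}\sum_i\psi_\pm(Y_i)$, the estimator is

$$
\widehat\alpha=\frac{\widehat H_-^{1/(\nu+1)}}{\widehat H_-^{1/(\nu+1)}+\widehat H_+^{1/(\nu+1)}}\qquad\text{if }\widehat H_+,\widehat H_->0.\tag{4}
$$

### 3.2. Normal and logistic reference densities

Let $(\widehat\alpha,\widehat G)$ minimize the Kolmogorov distance between $Q_{\alpha,G}$ and the empirical law of the responses, over $\alpha\in A$ and all probability measures $G$ on Θ. This recovers α because the density of $Q_{\alpha,G}$ on $(M,\infty)$ has an analytic continuation to $\mathbb R$ with integral $2(1-\alpha)$.

### 3.3. Laplace reference density

Let $Y^+=\max(0,Y_1,\dots,Y_n)$ and $Y^-=\max(0,-Y_1,\dots,-Y_n)$, and take

$$
\widehat\alpha=Y^-/(Y^++Y^-).\tag{5}
$$

### 3.4. Estimators that use smoothness

Suppose that $\theta(\cdot)$ is Hölder continuous with exponent $s$. Partition $[0,1]^d$ into cubes of side $h$.

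*Laplace density.* Take $h\asymp n^{-2/(4s+d)}$. Let $N$ count the pairs $(i,j)$ for which $X_i$ and $X_j$ share a cube, $Y_i>M$ and $Y_j<-M$. Let $N'$ count those pairs that also satisfy $Y_i+Y_j<0$. The estimator

$$
\widehat\alpha=N'/N\tag{6}
$$

is a ratio of covariate-matched U-statistics in the sense of [19].

*Real analytic densities.* Take $h\asymp n^{-1/(2d)}$. In each cube, use the first $\lfloor n/2\rfloor$ observations to fit (1) over $A\times\Theta$ by minimum Kolmogorov distance, with any admissible value in empty cubes. This gives pilot estimates $\widetilde\mu(x)$ of $\mu(x)$ and $\widetilde a(x)$ of $a(x)=\phi(x)/\alpha$. Fix an integer $k\ge d/s$ and a bounded function ψ supported on $[1,2]$ such that, with $D=d/dy$,

$$
\int\psi f=1,\qquad \int\psi\,D^j(y^lf)=0\quad(1\le j\le k,\ 0\le l\le j).\tag{7}
$$

Section S3 shows that such a function exists. Summing over the remaining observations, put

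$$
\widehat\alpha=1-\frac1{2\lceil n/2\rceil}\sum_{i>n/2}\psi\Big(\frac{Y_i-\widetilde\mu(X_i)}{\widetilde a(X_i)}\Big).\tag{8}
$$

## 4. Asymptotic results

### 4.1. Notations and assumptions

**(A1)** The reference density $f$ is known, and (3) holds.

**(A2)** $X$ has a fixed density on $[0,1]^d$ that is bounded away from zero and infinity.

Let $\mathcal F_0$ be the set of all measurable functions $\theta:[0,1]^d\to\Theta$. For $0<s\le1$ and a fixed $L>0$, let $\mathcal F_s$ consist of those with $|\theta(x)-\theta(x')|\le L|x-x'|^s$. The minimax risk is

$$
\mathcal R_n(s)=\inf_{\widehat\alpha}\ \sup_{\alpha\in A,\ \theta\in\mathcal F_s}\mathbb E|\widehat\alpha-\alpha|,
$$

where the infimum runs over all estimators based on the pairs $(X_i,Y_i)$.

Positive constants $c,C$ may depend on $f$, $d$, the smoothness class and the bounds in (A1)–(A2), and may change from line to line. Inequalities involving $n$ hold for all large $n$, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$.

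### 4.2. Arbitrary location and scale functions

**Theorem 4.1.** Assume (A1)–(A2).

(i) If $f$ is the Student-t density with $\nu>0$ degrees of freedom, then
$$\mathcal R_n(0)\asymp\frac{(\ln n)^\nu}{\sqrt n}.$$

(ii) If $f$ is the Laplace density, then
$$\mathcal R_n(0)\asymp\frac1{\ln n}.$$

(iii) If $f$ is the normal density, there are $0<\gamma_1\le\gamma_2<1/2$, depending on the bounds in (3), such that
$$c\,n^{-\gamma_2}\le\mathcal R_n(0)\le C\,n^{-\gamma_1}.$$

(iv) If $f$ is the logistic density, then $\mathcal R_n(0)\le C\exp(-c\sqrt{\ln n})$.

The upper bounds are achieved by the estimators of Sections 3.1–3.3.

**Remark 4.1.** The upper bounds only use that the responses are i.i.d. from some $Q_{\alpha,G}$. They do not depend on $d$, and they remain valid when location and scale depend on unobserved covariates.

The main work lies in the lower bounds of (i) and (iii). A perturbation of $G$ acts on both halves of (1) at once, and it must imitate a change of α on each. For $\alpha\ne1/2$, combining two derivatives in location with $K$ derivatives in scale reduces this to a polynomial approximation problem on a half-line. Positivity of the mixing law allows $K$ to be of order $\ln n$. In the Student-t case we obtain a squared approximation error of order $K^{-2\nu}$, which matches the variance $K^{2\nu}/n$ of the statistics in (4).

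### 4.3. Hölder continuous location and scale functions

**Theorem 4.2.** Assume (A1)–(A2), and let $f$ be real analytic on $\mathbb R$. For every $d$ and every $0<s\le1$, the estimator (8) has risk at most $Cn^{-1/2}$ on $A\times\mathcal F_s$. For the normal, Student-t and logistic densities, $\mathcal R_n(s)\asymp n^{-1/2}$.

**Theorem 4.3.** Assume (A1)–(A2), and let $f$ be the Laplace density. For every $d$ and every $0<s\le1$,
$$\mathcal R_n(s)\asymp\max\{n^{-1/2},\,n^{-4s/(4s+d)}\},$$
and the estimator (6) attains this rate.

In particular, for the Laplace density and $s<d/4$, none of the three methods of [2] can be uniformly root-$n$ consistent, whatever the bandwidth.

## 5. Estimation of an index function

As in Section 6.2 of [2], now let the index depend on the covariate. For $t>0$, let $m_t$ be the largest integer strictly below $t$. Let $\mathcal A_t$ be the set of functions $\alpha:[0,1]^d\to A$ whose derivatives of orders $1,\dots,m_t$ are bounded by $L$, and whose derivatives of order $m_t$ are $(t-m_t)$-Hölder with constant $L$.

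Fix $x_0\in(0,1)^d$ and put $h=\{(\ln n)^{2\nu}/n\}^{1/(2t+d)}$. Let $\mathbf b(x)$ be the vector of monomials of degree at most $m_t$ in $(x-x_0)/h$, starting with 1, multiplied by $\mathbb I(|x-x_0|\le h)$. Solve

$$
\sum_{i=1}^n\mathbf b(X_i)\big\{\psi_+(Y_i)-\psi_-(Y_i)\,\mathbf b(X_i)^T\boldsymbol\varrho\big\}=0
$$

for $\boldsymbol\varrho$. If the first component $\widehat\varrho_0$ is positive, set $\widehat\alpha(x_0)=1/(1+\widehat\varrho_0^{1/(\nu+1)})$.

**Theorem 5.1.** Assume (A1)–(A2), and let $f$ be the Student-t density with $\nu>0$ degrees of freedom. For every $t>0$,

$$
\inf_{\widehat\alpha}\ \sup_{\alpha(\cdot)\in\mathcal A_t,\ \theta\in\mathcal F_0}\mathbb E|\widehat\alpha(x_0)-\alpha(x_0)|\asymp\Big(\frac{(\ln n)^{2\nu}}n\Big)^{t/(2t+d)},
$$

and the estimator above attains this rate.

Thus the index function is estimable at the usual nonparametric rate up to a logarithmic factor, even though location and scale are unrestricted within Θ.

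## 6. Further discussion

The choice of reference density determines how well asymmetry can be separated from heterogeneity. In the Laplace model, a covariance between location and scale imitates a change of α almost exactly (Section S2.4). An estimate of α in that model therefore relies heavily on the location and scale functions being smooth in the recorded covariates. In the Student-t model the balance of the two tails protects the index against any bounded heterogeneity.

These results concern rates under a correctly specified $f$. The constant in the bound for (4) can be large, and we make no claim about moderate samples.

Three problems remain open. We have not determined the exact exponent in Theorem 4.1(iii), and we do not claim that Theorem 4.1(iv) is sharp. We also do not treat the Laplace density for $1<s<d/4$, a range that exists only for $d\ge5$; see [20, 21] for variance estimation in that range.

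---

# SUPPLEMENTARY MATERIAL

Sections S1 and S2 prove Theorem 4.1. Sections S3, S4 and S5 prove Theorems 4.2, 4.3 and 5.1.

We write TV for total variation distance and $d_H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}\le d_H$, that $d_H^2\le\int(p-q)^2/q$, and that TV and $d_H^2$ are subadditive over independent components. DKW refers to the Dvoretzky–Kiefer–Wolfowitz inequality.

## S1. Upper bounds in Theorem 4.1

### S1.1. Student-t density

The Jacobi polynomial $P_j^{(\nu-1,0)}(1-2u)$ has squared norm $1/(2j+\nu)$ for the weight $u^{\nu-1}$, and equals $\binom{j+\nu-1}{j}$ at $u=0$ [22, Chapter 4]. Hence

$$
\int_0^1k_K^2(u)\,u^{\nu-1}du=\sum_{j=0}^K(2j+\nu)\binom{j+\nu-1}{j}^2\le CK^{2\nu}.
$$

Also, $\int_0^1k_K(u)P(u)u^{\nu-1}du=P(0)$ for every polynomial $P$ of degree at most $K$.

Condition on $X=x$ and put $\zeta=\mu+i\sqrt\nu\,\phi/\alpha$, so that $|\zeta|\le T/4$. By (1), the density of $T/Y$ on $(0,1)$ is $u^{\nu-1}H_+(u,x)$, where

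$$
H_+(u,x)=c_\nu\,\frac{\alpha(1-\alpha)\phi^\nu}{T^\nu\alpha^{\nu+1}}\Big\{\Big(1-\frac{\zeta u}T\Big)\Big(1-\frac{\bar\zeta u}T\Big)\Big\}^{-(\nu+1)/2}.
$$

The function $H_-$ for $-T/Y$ is obtained by replacing $(\alpha,\mu)$ with $(1-\alpha,-\mu)$. Both are analytic and bounded by $C$ for $|u|\le2$. Their Taylor polynomials of degree $K$ therefore have error at most $C2^{-K}$ on $[0,1]$. By the Cauchy–Schwarz inequality,

$$
\big|\mathbb E[\psi_\pm(Y)\mid X=x]-H_\pm(0,x)\big|\le CK^\nu2^{-K},\qquad \mathbb E[\psi_\pm^2(Y)\mid X=x]\le CK^{2\nu}.\tag{S.1}
$$

Furthermore,

$$
c\le H_\pm(0,x)\le C,\qquad H_+(0,x)=\Big(\frac{1-\alpha}\alpha\Big)^{\nu+1}H_-(0,x).\tag{S.2}
$$

Put $\bar H_\pm=\mathbb EH_\pm(0,X)$. Since $2^{-K}\le n^{-1/2}$, (S.1) gives $\mathbb E|\widehat H_\pm-\bar H_\pm|\le CK^\nu/\sqrt n$. By (S.2), the map in (4) returns α at $(\bar H_+,\bar H_-)$ and is Lipschitz on a neighbourhood of fixed size. It is also bounded. Thus $|\widehat\alpha-\alpha|\le C\sum_\pm|\widehat H_\pm-\bar H_\pm|$, which proves the bound. ∎

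### S1.2. Laplace density

Let $W=Y-\mu(X)$ and $S(v)=\mathbb Ee^{-v/\phi(X)}$. For $v\ge0$,

$$
\mathbb P(\alpha W>v)=(1-\alpha)S(v),\qquad \mathbb P(-(1-\alpha)W>v)=\alpha S(v).
$$

Define $v_n$ by $S(v_n)=1/n$, so that $v_n\ge\phi_0\ln n$. We have $S(v_n+u)\le e^{-u/\phi_1}/n$ for $u\ge0$, and $S(v_n-u)\ge e^{u/\phi_1}/n$ for $0\le u\le v_n$. On these ranges, $Z=\max(0,\alpha W_1,\dots,\alpha W_n)$ satisfies

$$
\mathbb P(Z>v_n+u)\le e^{-u/\phi_1},\qquad \mathbb P(Z\le v_n-u)\le\exp(-a_0e^{u/\phi_1}).
$$

Hence $\mathbb E|Z-v_n|\le C$, and the same holds for the left tail. As $|Y_i-W_i|\le M$, the variable $\Delta=|\alpha Y^+-v_n|+|(1-\alpha)Y^--v_n|$ has $\mathbb E\Delta\le C$. Now

$$
\widehat\alpha-\alpha=\frac{(1-\alpha)Y^--\alpha Y^+}{Y^++Y^-},
$$

and the denominator is at least $v_n$ when $\Delta\le v_n$. Since $|\widehat\alpha-\alpha|\le1$ in any case, we get $|\widehat\alpha-\alpha|\le\Delta/v_n$. ∎

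### S1.3. Normal and logistic densities

We use the two-constants theorem [23, Section 4.3]. Suppose $S$ is analytic on a domain, $|S|\le B$ there with $B\ge1$, and $|S|\le\epsilon\le1$ on a part of the boundary with harmonic measure $\omega(z)$. Then $|S(z)|\le B\epsilon^{\omega(z)}$.

Let $Q_{\alpha,G}$ and $Q_{\alpha',G'}$ be at Kolmogorov distance at most ε, with ε small. Define

$$
S_{\alpha,G}(z)=2(1-\alpha)\int\bar F\big(\alpha(z-\mu)/\phi\big)\,dG(\mu,\phi),\qquad S=S_{\alpha,G}-S_{\alpha',G'}.
$$

On $[M,\infty)$, $S_{\alpha,G}$ is the survival function of $Q_{\alpha,G}$, so $|S|\le\epsilon$ there. On the other hand, $S(-\infty)=2(\alpha'-\alpha)$.

*Normal case.* The function $S$ is entire, and $|S(z)|\le Ce^{C\ell^2}$ for $|z-M|\le2\ell$. Slit this disc along $[M,M+2\ell]$. By scale invariance, the harmonic measure of the slit at $M-\ell$ is an absolute constant $\omega>0$. Also $|S(M-\ell)-S(-\infty)|\le Ce^{-c\ell^2}$. Therefore

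$$
|\alpha-\alpha'|\le C\epsilon^\omega e^{C\ell^2}+Ce^{-c\ell^2}.
$$

Taking $\ell^2$ to be a small multiple of $\ln(1/\epsilon)$ gives $|\alpha-\alpha'|\le C\epsilon^{2\gamma_1}$ for some $\gamma_1>0$.

*Logistic case.* Here $\bar F(z)=1/(1+e^z)$. So $S$ is analytic and bounded by $C$ on

$$\Omega=\{|\mathrm{Im}\,z|<\phi_0\}\cup\{\mathrm{Re}\,z<-M-1\}.$$

The harmonic measure ω of $[M,\infty)$ in $\Omega\setminus[M,\infty)$ is a positive harmonic function on the half-plane $\mathrm{Re}\,z<-M-1$. Harnack's inequality gives $\omega(-\ell)\ge c/\ell$ for $\ell\ge M+2$. Hence $|\alpha-\alpha'|\le C\epsilon^{c/\ell}+Ce^{-c\ell}$. Taking $\ell=\sqrt{\ln(1/\epsilon)}$ gives $|\alpha-\alpha'|\le C\exp\{-c\sqrt{\ln(1/\epsilon)}\}$.

For the estimator of Section 3.2, we may take ε to be twice the Kolmogorov distance between the empirical law and $Q_{\alpha,G}$. The DKW inequality then yields both risk bounds. ∎

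## S2. Lower bounds in Theorem 4.1

### S2.1. Reduction to mixtures

We use Le Cam's method for two priors [24, Chapter 2]. If the target takes the values $\alpha_0$ and $\alpha_1$ under the two priors, the maximal absolute-error risk is at least $|\alpha_0-\alpha_1|(1-\mathrm{TV})/2$. Here TV is the distance between the two marginal laws of the sample.

**Lemma S2.1.** For $j=0,1$, let $\alpha_j(\cdot)$ be an index function, and let $G_{j,x}$ be probability measures on Θ that are continuous in $x$ in total variation. Let $P_j$ be the law of $(X,Y)$ under which $Y$ given $X=x$ has law $Q_{\alpha_j(x),G_{j,x}}$. If $\mathrm{TV}(P_0^n,P_1^n)\le1/2$, then every estimator of the index at $x_0$ has maximal risk at least $|\alpha_0(x_0)-\alpha_1(x_0)|/4$ over $j\in\{0,1\}$ and $\theta\in\mathcal F_0$.

*Proof.* Partition $[0,1]^d$ into small cubes. Let θ be constant on each cube, with independent values drawn from $G_{j,x}$ at the centres $x$. As the mesh tends to zero with $n$ fixed, the probability that two design points share a cube tends to zero. The marginal law of the sample therefore tends to $P_j^n$ in total variation. ∎

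### S2.2. An approximation lemma

In this subsection and the next, $f$ is either the standard normal density or proportional to $(1+z^2)^{-(\nu+1)/2}$. The second choice differs from the Student-t density by a rescaling, which can be absorbed in φ. Put $\Delta_K=e^{-K/16}$ in the normal case and $\Delta_K=K^{-2\nu}$ in the Student-t case. Define

$$
f_j(z)=\frac1{j!}\,\partial_\tau^jf(\sqrt\tau z)\Big|_{\tau=1},\qquad \mathcal V_K=\mathrm{span}\{f_0,\dots,f_K\},\qquad \Big\|\sum_jc_jf_j\Big\|_*=\sum_j|c_j|.
$$

Finally let $\Upsilon(z)=zf(z)+\bar F(z)$, so that $\Upsilon'(z)=zf'(z)$.

**Lemma S2.2.** For all large $K$ there are $B_1,B_2\in\mathcal V_K$, with $B_2''\in\mathcal V_{K+2}$, such that $\rho=\Upsilon-B_1-B_2'$ satisfies

$$
\int_0^\infty\frac{\rho'(z)^2}{f(z)}\,dz\le C\Delta_K,\qquad \|B_1\|_*+\|B_2\|_*+\|B_2''\|_*\le e^{CK}.
$$

*Proof for the Student-t density.* Put $w=1/(1+z^2)$. Then $f_j=\binom{-(\nu+1)/2}{j}(1-w)^jf$. So $\mathcal V_K$ consists of the functions $P(w)f$ with $\deg P\le K$. Up to a factor $e^{\pm CK}$, the norm $\|P(w)f\|_*$ equals the sum of the absolute coefficients of $P$. For $\gamma>0$,

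$$
(w^\gamma)'=-2\gamma zw^{\gamma+1},\qquad (w^\gamma)''=2\gamma(2\gamma+1)w^{\gamma+1}-4\gamma(\gamma+1)w^{\gamma+2}.\tag{S.3}
$$

Substitute $z=\cot\vartheta$, so that $\cos2\vartheta=1-2w$ and $\sin2\vartheta=2zw$. Let Π be a trigonometric polynomial in $2\vartheta$ of degree at most $K$, bounded by $e^{CK}$. Expanding in Chebyshev polynomials gives $\Pi=P_1(w)+zwP_2(w)$, with degrees at most $K$ and coefficients at most $e^{CK}$. By (S.3), $\Pi f=B_1+B_2'$, where $B_1,B_2$ have the required form and norms. It remains to choose Π.

The half-line $z\ge0$ corresponds to $0<\vartheta\le\pi/2$. There $f=c_f\sin^{\nu+1}\vartheta$ and $\bar F=c_f\int_0^\vartheta\sin^{\nu-1}v\,dv$, with $c_f$ the normalizing constant. Let

$$
\xi=\sin\vartheta\,(\sin\vartheta+\cos\vartheta).
$$

This is a trigonometric polynomial of degree one in $2\vartheta$. On $[0,\pi/2]$ it satisfies $\xi\asymp\vartheta$ and $\xi\le\sqrt2$. The function

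$$
\Xi=\frac{\xi\Upsilon}f=(\sin\vartheta+\cos\vartheta)\Big(\cos\vartheta+\sin^{-\nu}\vartheta\int_0^\vartheta\sin^{\nu-1}v\,dv\Big)
$$

is infinitely differentiable on $[0,\pi/2]$, as the substitution $v=\vartheta v'$ shows. Extend it to a smooth π-periodic function, and let $\Xi_N$ be its Fourier sum of degree $N$ in $2\vartheta$. Then $\Xi-\Xi_N$ and its derivative are uniformly $O(N^{-\nu})$.

Fix an integer $r$ with $2r-1>\nu$ and take $N=\lfloor K/(r+1)\rfloor$. Define

$$
\chi(\xi)=\Sigma^{2r},\qquad \Sigma=\frac{\sin N\omega}{N\sin\omega},\qquad \xi=2\sin^2\omega.
$$

Then χ is a polynomial of degree $r(N-1)$ with $\chi(0)=1$. It is bounded by 1 on $[0,2]$, so its coefficients are at most $e^{CK}$. For $0\le\xi\le\sqrt2$ we have $|\Sigma|\le C(1+N^2\xi)^{-1/2}$, and

$$2\xi\,\frac{d\Sigma}{d\xi}=\frac{\cos N\omega}{\cos\omega}-\Sigma$$

is bounded. Consequently

$$
|\chi(\xi)|+|\xi\chi'(\xi)|\le C(1+N^2\xi)^{1/2-r}.\tag{S.4}
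$$

Choose $\Pi=\Xi_N\cdot(1-\chi(\xi))/\xi$. It has degree at most $K$ and is bounded by $e^{CK}$. With this choice,

$$
\rho=\Upsilon-\Pi f=\frac f\xi\,\big\{\Xi\chi+(1-\chi)(\Xi-\Xi_N)\big\}.
$$

Since $f/\xi$ is $\vartheta^\nu$ times a smooth function, (S.4) gives

$$|d\rho/d\vartheta|\le C\vartheta^{\nu-1}\{(1+N^2\vartheta)^{1/2-r}+N^{-\nu}\}.$$

Therefore

$$
\int_0^\infty\frac{\rho'(z)^2}{f(z)}dz=\frac1{c_f}\int_0^{\pi/2}\Big(\frac{d\rho}{d\vartheta}\Big)^2\sin^{1-\nu}\vartheta\,d\vartheta
\le C\int_0^{\pi/2}\vartheta^{\nu-1}\big\{(1+N^2\vartheta)^{1-2r}+N^{-2\nu}\big\}d\vartheta\le CN^{-2\nu}.
$$

*Proof for the normal density.* Here $f_j=(-z^2/2)^jf/j!$ and $\bar F(z)/f(z)=\int_0^\infty e^{-zv-v^2/2}dv$. With $v_0=\sqrt K/4$, let

$$
P(z)=z+\int_0^{v_0}\sum_{j=0}^{2K}\frac{(-zv)^j}{j!}\,e^{-v^2/2}dv.
$$

The coefficient of $z^j$ in $P$ is at most $Cv_0^j/j!$ in absolute value. We use the identities

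$$
z^{2j}f=(-2)^jj!\,f_j,\qquad z^{2j+1}f=-2^jj!\Big(\sum_{i\le j}(-1)^if_i\Big)',
$$

$$
f_j''=-(2j-1)f_{j-1}-(4j+1)f_j-2(j+1)f_{j+1},\qquad f_{-1}=0.
$$

Together with $(2j)!\ge2^j(j!)^2$, they show that $Pf=B_1+B_2'$, where $B_1,B_2$ have the required form and all three norms are at most $CK^2e^{v_0^2}$.

Write $\rho=Ef$ with $E=z+\bar F/f-P$. For $z\ge0$, Taylor's formula gives

$$
|E(z)|+|E'(z)|\le Ce^{-v_0^2/2}+C\sum_{N=2K}^{2K+1}\frac{(zv_0)^N}{N!}.
$$

We have $\int(1+z^2)z^{2N}f\le(2N+2)N^N$, $N!\ge(N/e)^N$ and $v_0^2\le N/32$. Since $\rho'=(E'-zE)f$, it follows that

$$
\int_0^\infty\frac{\rho'^2}f\le Ce^{-K/16}+CK(e^2/32)^{2K}\le C\Delta_K.\qquad∎
$$

### S2.3. Student-t and normal densities

**Proposition S2.3.** Fix $\alpha\ne1/2$ in the interior of $A$. There are $c_1,c_2>0$ with the following property. For large $m$, let $K=\lfloor c_1\ln m\rfloor$ and $\epsilon_m=c_2(m\Delta_K)^{-1/2}$. For $0\le\epsilon\le\epsilon_m$ there are probability measures $G_\epsilon,G'_\epsilon$ on Θ, continuous in ε in total variation and with $G_0=G_0'$, such that

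$$
d_H^2\big(Q_{\alpha+\epsilon,G'_\epsilon},\,Q_{\alpha,G_\epsilon}\big)\le\frac1{4m}.
$$

*Proof. Step 1: an identity for the derivative in α.* Let $\lambda(y)=1/(1-\alpha)$ for $y>0$ and $\lambda(y)=-1/\alpha$ for $y\le0$, and put $z=\lambda(y)y\ge0$. For a smooth even function $B$, write $B^\circ(y)=2B(z)$. Since $B'(0)=0$, the function $B^\circ$ has a locally Lipschitz derivative. Thus $DB^\circ=2\lambda B'(z)$ and $D^2B^\circ=2\lambda^2B''(z)$, with no singular part at 0.

The density $p_\alpha=f_\alpha(\cdot\,;0,\alpha(1-\alpha))$ equals $f^\circ$, and its derivative in α is $\dot p=2\lambda\Upsilon'(z)$. Both values of λ satisfy $\lambda^2=\varsigma\lambda+\varpi$, where

$$
\varsigma=\frac{2\alpha-1}{\alpha(1-\alpha)}\ne0,\qquad\varpi=\frac1{\alpha(1-\alpha)}.
$$

With $B_1,B_2,\rho$ from Lemma S2.2, we obtain on both half-lines

$$
\Phi:=DB_1^\circ+\varsigma^{-1}\big\{D^2B_2^\circ-\varpi(B_2'')^\circ\big\}=2\lambda\,(B_1'+B_2'')(z)=\dot p-2\lambda\rho'(z).\tag{S.5}
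$$

The integrals of Φ over the two half-lines cancel, so $\int\Phi=0$.

*Step 2: producing Φ by mixing.* For any index $\alpha'$, parametrize the scale by $\phi=\alpha'(1-\alpha')/\sqrt\tau$. Fix a box $\mathcal B=\{|\mu|\le\delta,\ |\tau-\tau_0|\le\delta\}$, with $0<\delta<\tau_0/3$, that is mapped into Θ for all $\alpha'$ near α. For a function Ψ on $\mathbb R$ and a weight $g$ on $\mathcal B$, put

$$
(\Psi\star g)(y)=\iint_{\mathcal B}\sqrt\tau\,\Psi\big(\sqrt\tau(y-\mu)\big)\,g(\mu,\tau)\,d\mu\,d\tau.
$$

Take $g$ to be the probability density on $\mathcal B$ proportional to $[(\delta^2-\mu^2)\{\delta^2-(\tau-\tau_0)^2\}]^{K+3}$. We have $f_j^\circ(\sqrt\tau y)=(\tau^j/j!)\,\partial_\tau^jp_\alpha(\sqrt\tau y)$. For $i\le2$ and $j\le K+2$, integration by parts, first in μ and then in τ, gives

$$
(D^if_j^\circ)\star g=p_\alpha\star g_{ij},\qquad g_{ij}=\frac{(-1)^j}{j!\sqrt\tau}\,\partial_\tau^j\big(\tau^{j+(1-i)/2}\,\partial_\mu^ig\big).
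$$

Cauchy's estimates on complex discs of radius δ, applied to the polynomial defining $g$, show that $|g_{ij}|\le e^{CK}$. By Lemma S2.2 and (S.5), there is therefore a function $\dot g$ on $\mathcal B$ with

$$
p_\alpha\star\dot g=\Phi\star g,\qquad|\dot g|\le e^{CK}.
$$

Integrating over $y$ shows that $\iint\dot g=0$. Choose $c_1\le1$ so small that $|\dot g|\le m^{1/8}$. For large $m$ we also have $\Delta_K\ge m^{-1/8}$, and hence $\epsilon_m\le c_2m^{-7/16}$.

*Step 3: the two mixtures.* Let $u$ be the uniform density on $\mathcal B$, let $\eta=m^{-1/4}$, and set

$$
g_0=(1-\eta)g+\eta u,\qquad g_\epsilon=g_0+\epsilon(1-\eta)\dot g.
$$

Since $\epsilon|\dot g|\le c_2m^{-5/16}=o(\eta)$, the function $g_\epsilon$ is a probability density with $g_\epsilon\ge g_0/2$. Define $G'_\epsilon$ by the density $g_0$ with index $\alpha+\epsilon$, and $G_\epsilon$ by the density $g_\epsilon$ with index α. The two mixture densities are $q'=p_{\alpha+\epsilon}\star g_0$ and $q=p_\alpha\star g_\epsilon\ge\frac12p_\alpha\star g_0$. By (S.5),

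$$
q'-q=(p_{\alpha+\epsilon}-p_\alpha-\epsilon\dot p)\star g_0+\epsilon\eta\,\dot p\star u+\epsilon(1-\eta)\,\{2\lambda\rho'(z)\}\star g.
$$

For every probability density $\widetilde g$, the Cauchy–Schwarz inequality gives

$$\int\frac{(\Psi\star\widetilde g)^2}{p_\alpha\star\widetilde g}\le\int\frac{\Psi^2}{p_\alpha}.$$

For both reference densities, $\int\dot p^2/p_\alpha$ is finite and $\int(\partial_{\alpha'}^2p_{\alpha'})^2/p_\alpha$ is bounded for $\alpha'$ near α. Applying the inequality to each of the three terms, we get

$$
d_H^2\le\int\frac{(q'-q)^2}q\le C(\epsilon^4+\eta\epsilon^2+\epsilon^2\Delta_K)\le\frac{Cc_2^2+o(1)}m.
$$

A small enough $c_2$ completes the proof. ∎

Take $m=n$ and $\epsilon=\epsilon_n$. The laws of the two samples are then at Hellinger distance at most $1/2$, and Lemma S2.1 gives $\mathcal R_n(0)\ge\epsilon_n/4$. In the Student-t case $\epsilon_n\asymp(\ln n)^\nu/\sqrt n$. In the normal case $\epsilon_n\asymp n^{-1/2+c_1/32}$. This proves the lower bounds in (i) and (iii).

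### S2.4. Laplace density

Put $\kappa=\alpha(1-\alpha)/\phi$. By (2), $Y=\mu+r(V-\alpha)$, where $r$ given $(\mu,\kappa)$ has density $\kappa^2re^{-\kappa r}$ and $V$ is independent of $(\mu,\kappa,r)$.

Fix $\alpha_0$ in the interior of $A$. Fix also a box $\mathcal B=\{|\mu|\le\delta,\ |\kappa-\kappa_0|\le\delta\}$, with $0<\delta\le\kappa_0/2$, that is mapped into Θ for all indices near $\alpha_0$. For small $v>0$ and $\epsilon\in\{0,v/2\}$, let $\varphi_\epsilon$ be the bivariate normal density with mean $(0,\kappa_0)$, both variances $v$, and covariance ε.

Give $(\mu,\kappa)$ the density $Z_\epsilon^{-1}\kappa^{-2}\varphi_\epsilon\mathbb I_{\mathcal B}$, where $c\le Z_\epsilon\le C$. Then $(\mu,r)$ has density $J_\epsilon/Z_\epsilon$, with

$$
J_\epsilon(\mu,r)=r\int e^{-\kappa r}\varphi_\epsilon(\mu,\kappa)\,\mathbb I_{\mathcal B}(\mu,\kappa)\,d\kappa.
$$

Completing the square gives

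$$
e^{-\kappa r}\varphi_\epsilon(\mu,\kappa)=e^{-\kappa_0r+vr^2/2}\,\varphi_\epsilon(\mu+\epsilon r,\kappa+vr).
$$

For $r\le r_0=\delta/(2v)$, the shifted normal law on the right has mass at most $4e^{-\delta^2/(8v)}$ outside $\mathcal B$, and the factor in front is at most $e^{-\kappa_0r/2}$. Also $\mathbb P(r>r_0)\le Ce^{-c/v}$. Writing $\mathfrak n_v$ for the $N(0,v)$ density, we conclude that $J_\epsilon$ is within $Ce^{-c/v}$, in $L^1$, of

$$
re^{-\kappa_0r+vr^2/2}\,\mathbb I(r\le r_0)\,\mathfrak n_v(\mu+\epsilon r).
$$

In the variables $(\mu+\epsilon r,r)$, this function does not depend on ε. After normalization, the laws of $(\mu+\epsilon r,r)$ for the two values of ε are therefore within $Ce^{-c/v}$ in total variation.

Use the index $\alpha_0-\epsilon$ together with the mixing law labelled ε. Then

$$
Y=(\mu+\epsilon r)+r(V-\alpha_0),
$$

so the two laws of $Y$ are also within $Ce^{-c/v}$. Taking $v$ to be a small multiple of $1/\ln n$ makes this at most $Cn^{-2}$. Lemma S2.1 gives $\mathcal R_n(0)\ge v/8$. This completes the proof of Theorem 4.1. ∎

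## S3. Proof of Theorem 4.2

*Existence of ψ.* Suppose that $f=\sum c_{jl}D^j(y^lf)$ on $[1,2]$, with $1\le j\le k$ and $0\le l\le j$. By analyticity the identity holds on $\mathbb R$. Integrate it against $\chi(y/\ell)$, where χ is smooth, compactly supported and equal to 1 on $[-1,1]$. As $\ell\to\infty$, the left side tends to 1. After integration by parts, each term on the right is at most $C\int_{|y|\ge\ell}f$ in absolute value, because $l\le j$. This tends to zero, a contradiction. So $f$ has a nonzero residual after projection in $L^2[1,2]$ on the functions $D^j(y^lf)$, and a multiple of this residual satisfies (7).

Put $\Psi(b,\sigma)=\int\psi(y)\,\sigma^{-1}f((y-b)/\sigma)\,dy$. At $(b,\sigma)=(0,1)$ we have $\partial_b^i\partial_\sigma^l\Psi=(-1)^{i+l}\int\psi\,D^{i+l}(y^lf)$. Thus (7) gives

$$
\Psi(b,\sigma)=1+O\big((|b|+|\sigma-1|)^{k+1}\big).\tag{S.6}
$$

*The pilot estimator.* Let $F_\beta$ be the distribution function of (1), with $\beta=(\alpha,\mu,\phi)\in A\times\Theta$. We claim that

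$$|\beta-\beta'|\le C\|F_\beta-F_{\beta'}\|_\infty.$$

The parameter is identifiable: $f$ is strictly decreasing on $[0,\infty)$, so μ is the unique mode, $\alpha=F_\beta(\mu)$, and the height of the mode gives φ. If the claim failed, compactness would therefore give a point β and a nonzero direction along which the derivative of

$$1-F_\beta(y)=2(1-\alpha)\bar F(\alpha(y-\mu)/\phi)$$

vanishes for all $y>\mu$. This is a nontrivial relation $(c_1+c_2z)f(z)+c_3\bar F(z)=0$ for $z>0$, and hence on $\mathbb R$. Letting $z\to-\infty$ gives $c_3=0$, and then $c_1=c_2=0$. This contradiction proves the claim.

Let a cube $\mathcal Q$ contain $N_{\mathcal Q}$ pilot observations. Their common distribution function is within $Ch^s$ of $F_{(\alpha,\theta(x))}$ for each $x\in\mathcal Q$. By the claim and the DKW inequality, the error $e(x)=|\widetilde\mu(x)-\mu(x)|+|\widetilde a(x)-a(x)|$ satisfies

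$$
\mathbb E\,e(x)^{k+1}\le C\{h^{s(k+1)}+\mathbb E(1+N_{\mathcal Q})^{-1}\}\le C\{h^{d}+(nh^d)^{-1}\}\le Cn^{-1/2}.
$$

*The final estimator.* Condition on the pilot sample and on $X=x$. Put $b=(\mu-\widetilde\mu)/\widetilde a$ and $\sigma=a/\widetilde a$. If $b<1$, only the right half of (1) meets the support of ψ, and the mean of a summand in (8) is $2(1-\alpha)\Psi(b,\sigma)$. If $b\ge1$, then $e(x)\ge c$. By (S.6) and the boundedness of ψ, in both cases this mean is $2(1-\alpha)+O(e(x)^{k+1})$.

The conditional bias of (8) given the pilot sample therefore has expected absolute value at most $Cn^{-1/2}$. The conditional variance is at most $C/n$. This proves the upper bound.

For the lower bound, hold μ and φ constant. For the normal, Student-t, logistic and Laplace densities, the Fisher information for α is bounded on $A$. Two indices at distance $cn^{-1/2}$ then give $\mathcal R_n(s)\ge cn^{-1/2}$. ∎

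## S4. Proof of Theorem 4.3

### S4.1. Upper bound

Condition on $X_1,X_2$, and write $\theta_i=(\mu_i,\phi_{(i)})=\theta(X_i)$. The event $\{Y_1>M,\ Y_2<-M\}$ has probability

$$
w(\theta_1,\theta_2)=\alpha(1-\alpha)\exp\big\{-\alpha(M-\mu_1)/\phi_{(1)}-(1-\alpha)(M+\mu_2)/\phi_{(2)}\big\}\ge c.
$$

On this event, $Y_1-M$ and $-M-Y_2$ are independent exponential variables with rates $\alpha/\phi_{(1)}$ and $(1-\alpha)/\phi_{(2)}$. If $X_1$ and $X_2$ share a cube, the expected contribution of the ordered pair to $N'-\alpha N$ is therefore

$$
b(\theta_1,\theta_2)=w(\theta_1,\theta_2)\Big\{\frac{\alpha/\phi_{(1)}}{\alpha/\phi_{(1)}+(1-\alpha)/\phi_{(2)}}-\alpha\Big\}.
$$

The function $b(\theta_1,\theta_2)+b(\theta_2,\theta_1)$ is smooth, symmetric and zero on the diagonal. Its gradient thus vanishes on the diagonal, and it is $O(|\theta_1-\theta_2|^2)$. It follows that

$$\mathbb EN\ge cn^2h^d,\qquad|\mathbb E(N'-\alpha N)|\le Cn^2h^{d+2s}.$$

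Counting overlapping pairs shows that $N$ and $N'$ have variances at most $C(n^3h^{2d}+n^2h^d)$. Splitting on the event $\{N\ge\mathbb EN/2\}$ gives

$$
\mathbb E|\widehat\alpha-\alpha|\le C\{h^{2s}+n^{-1/2}+(n^2h^d)^{-1/2}\}.
$$

The choice $h\asymp n^{-2/(4s+d)}$ proves the upper bound.

### S4.2. Lower bound

The bound $cn^{-1/2}$ was shown in Section S3, so assume $s<d/4$. In this subsection put $\kappa=1/\phi$, and regard mixing laws as laws of $(\mu,\kappa)$. Fix α in the interior of $A$ and $\kappa_0\in(1/\phi_1,1/\phi_0)$. Let $I=[\kappa_0-\delta,\kappa_0+\delta]$, and let $G'$ be uniform on the square $[-\delta,\delta]\times I$.

**Lemma S4.1.** For every integer $J\ge1$ there is $c_0>0$ such that the following holds for small δ and $\alpha'=\alpha+c_0\delta^2$. There is a probability measure $G$ on the square for which $dG/dG'$ takes values in $[1/2,2]$ and is $C/\delta$-Lipschitz, and

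$$
\mathrm{TV}(Q_{\alpha,G},Q_{\alpha',G'})\le C\delta^{J+1}.
$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over $\kappa\in I$. Write $p_\kappa=f_\alpha(\cdot\,;0,1/\kappa)=p_\kappa^++p_\kappa^-$, split into its restrictions to the two half-lines. Put $r_+=\alpha'/\alpha$ and $r_-=(1-\alpha')/(1-\alpha)$. Choose polynomials $x_\pm$ of degree at most $J$ such that

$$
\alpha(1-\alpha)\big\langle\kappa\{1+x_\pm(\kappa)\}P(\kappa)\big\rangle=\alpha'(1-\alpha')\big\langle\kappa P(r_\pm\kappa)\big\rangle\quad\text{whenever }\deg P\le J.\tag{S.7}
$$

In the basis $\{(\kappa-\kappa_0)/\delta\}^j$, this linear system for $x_\pm$ has a uniformly invertible matrix and a right side of order $c_0\delta$. Hence $|x_\pm|+\delta|x'_\pm|\le Cc_0\delta$ on $I$.

Expand $e^{-\alpha\kappa y}$ for $y>0$, and $e^{(1-\alpha)\kappa y}$ for $y<0$, to order $J$ around $\kappa_0$. By (S.7), the function

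$$
\bar p=\big\langle(1+x_+)p_\kappa^++(1+x_-)p_\kappa^-\big\rangle
$$

is within $C\delta^{J+1}$ of $\langle f_{\alpha'}(\cdot\,;0,1/\kappa)\rangle$ in $L^1$.

Put $u=(1-\alpha)x_++\alpha x_-$ and $v=(x_--x_+)/\kappa$. Since $Dp_\kappa=-\alpha\kappa p_\kappa^++(1-\alpha)\kappa p_\kappa^-$, we have $\bar p=\langle(1+u)p_\kappa+vDp_\kappa\rangle$. In the sense of distributions, with $\boldsymbol\delta_0$ the unit mass at 0,

$$
D^2p_\kappa=(1-2\alpha)\kappa Dp_\kappa+\alpha(1-\alpha)\kappa^2(p_\kappa-\boldsymbol\delta_0).
$$

Taking $P=1$ in (S.7) gives $\langle\kappa^2v\rangle=0$. So the point mass drops out of $\langle vD^2p_\kappa\rangle$.

Let $g$ be the uniform density on $[-\delta,\delta]$. Let $\widetilde g$ be a fixed smooth density with support in $(-1,1)$, rescaled by δ, and put $e(\mu)=\int_{-\infty}^\mu(g-\widetilde g)$. Then $Dp_\kappa*g=p_\kappa*\widetilde g\,'+D^2p_\kappa*e$. It follows that $\bar p*g=\langle p_\kappa*g_\kappa\rangle$, where

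$$
g_\kappa=(1+u)g+v\big\{\widetilde g\,'+(1-2\alpha)\kappa(g-\widetilde g)+\alpha(1-\alpha)\kappa^2e\big\}.
$$

This function is supported on $[-\delta,\delta]$. On the square, $g_\kappa(\mu)/g(\mu)=1+O(c_0)$, with gradient $O(1/\delta)$. The measure with this density relative to $G'$ has total mass $\int\bar p=1+O(\delta^{J+1})$. Take $c_0$ small and normalize to obtain $G$. ∎

We now embed $G$ and $G'$ in Hölder functions and use that close design points are rare, a strategy also used for variance estimation in [17]. Let $h\asymp n^{-2/(4s+d)}$ and $\delta=c_3h^s$. Choose $J$ so large that $n\delta^{J+1}\to0$.

*The priors.* The law $G$ is the image of the uniform law on the torus $\mathbb R^2/\mathbb Z^2$ under a $C\delta$-Lipschitz map Γ. To construct Γ, fold each circle onto $[0,1]$ by the tent map, and then apply the marginal and conditional quantile functions of $G$. These are Lipschitz by the density bounds in Lemma S4.1.

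For the $j$th cube of side $h$, let $\chi_j$ be a $C/h$-Lipschitz function that equals 1 on the cube and vanishes outside the concentric cube of side $3h$. With independent $U_j$ uniform on $[0,1]^2$, define

$$
(\mu(x),\kappa(x))=\Gamma\Big(\sum_j\chi_j(x)U_j\ \bmod 1\Big).
$$

At each $x$ some $\chi_j(x)$ equals 1, so this vector has law exactly $G$. Its increments are at most $C\delta\min(1,|x-x'|/h)$, so $\theta\in\mathcal F_s$ for small $c_3$. Pair this prior with the index α. Construct a second prior from $G'$ in the same way, and pair it with $\alpha'$.

*Comparison with i.i.d. mixtures.* Join two design points if their distance in the maximum norm is at most $3h$. Under either prior, given the design, the responses in different connected clusters are independent. The probability of a cluster with more than $k_0$ points is at most $C_{k_0}n(nh^d)^{k_0}$. As $s<d/4$, this tends to zero for a large fixed $k_0$. The expected number of clusters with at least two points is at most $Cn^2h^d$.

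Let $q$ be the density of $Q_{\alpha,G}$, and write $f_\alpha(y;\theta(x))=q(y)\{1+\xi_x(y)\}$. Under the prior, $\xi_x(y)$ has mean zero. It also satisfies $|\xi_x(y)|\le e^{C\delta(1+|y|)}-1$, and this bound has norm at most $C\delta$ in $L^2(q)$. The likelihood ratio of a cluster relative to i.i.d. sampling from $q$ is

$$
1+\sum_{|\mathcal S|\ge2}\mathbb E_{\rm prior}\prod_{i\in\mathcal S}\xi_{X_i}(y_i),
$$

where $\mathcal S$ runs over subsets of the cluster. The squared Hellinger distance is therefore zero for a single point, and at most $C\delta^4$ for a cluster of at most $k_0$ points.

Summing over clusters, the marginal law of the sample is within

$$C(n^2h^d\delta^4)^{1/2}+o(1)\le Cc_3^2+o(1)$$

of $(P_X\otimes Q_{\alpha,G})^n$ in total variation, where $C$ does not depend on $c_3$. The same holds for $(\alpha',G')$. By Lemma S4.1, the two product laws are within $Cn\delta^{J+1}=o(1)$ of each other. For small $c_3$, Le Cam's method gives

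$$\mathcal R_n(s)\ge c_0\delta^2/4\asymp n^{-4s/(4s+d)}.\qquad∎$$

## S5. Proof of Theorem 5.1

*Upper bound.* Relations (S.1) and (S.2) hold with $\alpha=\alpha(x)$. The function $\varrho(x)=\{(1-\alpha(x))/\alpha(x)\}^{\nu+1}$ is Hölder of order $t$ with a uniform constant. So there is a bounded vector $\boldsymbol\varrho^*$, with first component $\varrho(x_0)$, such that $|\varrho(x)-\mathbf b(x)^T\boldsymbol\varrho^*|\le Ch^t$ for $|x-x_0|\le h$. Put

$$
\widehat{\mathbf N}=\frac1{nh^d}\sum_i\mathbf b(X_i)\mathbf b(X_i)^T\psi_-(Y_i),\qquad\widehat{\mathbf v}=\frac1{nh^d}\sum_i\mathbf b(X_i)\psi_+(Y_i),
$$

and $\mathbf N=h^{-d}\,\mathbb E[\mathbf b(X)\mathbf b(X)^TH_-(0,X)]$. By (A2) and (S.2), the smallest eigenvalue of $\mathbf N$ is at least some $c_4>0$. Since $K^\nu(nh^d)^{-1/2}\asymp h^t$, (S.1) and (S.2) give

$$
\mathbb E\|\widehat{\mathbf N}-\mathbf N\|+\mathbb E\|\widehat{\mathbf v}-\widehat{\mathbf N}\boldsymbol\varrho^*\|\le Ch^t.
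$$

The event $\|\widehat{\mathbf N}-\mathbf N\|>c_4/2$ has probability at most $Ch^t$. Outside it,

$$|\widehat\alpha(x_0)-\alpha(x_0)|\le C|\widehat\varrho_0-\varrho(x_0)|\le C\|\widehat{\mathbf v}-\widehat{\mathbf N}\boldsymbol\varrho^*\|.$$

The risk is therefore at most $Ch^t$.

*Lower bound.* Let $m=\lceil n\,\mathbb P(|X-x_0|\le h)\rceil\asymp nh^d$. Then $\ln m\asymp\ln n$, so $\epsilon_m\asymp h^t$ in Proposition S2.3. Let χ be a smooth function supported in the unit ball with $0\le\chi\le1=\chi(0)$, and put $\epsilon(x)=c_5h^t\chi((x-x_0)/h)$. For small $c_5$ we have $\epsilon(x)\le\epsilon_m$ and $\alpha+\epsilon(\cdot)\in\mathcal A_t$.

Apply Lemma S2.1 to the pairs $(\alpha,G_{\epsilon(x)})$ and $(\alpha+\epsilon(x),G'_{\epsilon(x)})$. The conditional laws coincide for $|x-x_0|>h$, and are within $1/(4m)$ in squared Hellinger distance elsewhere. Hence $d_H^2(P_0^n,P_1^n)\le1/4$, and the minimax risk is at least $c_5h^t/4$. ∎
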